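\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mom}{MoM}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}

\title{Learning Partial Correlation Networks at the Minimax Rate from $2+\eta$ Moments with Huber-ACCORD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimation theorem for the ACCORD method of Lee et al.\ assumes sub-Gaussian coordinates, $2+\eta$ bounded moments for linear combinations, and a sample size that exceeds the dimension $p$. We show that the moment condition alone suffices, and we determine the minimax rate under it. For a precision matrix with $\bar d$ nonzero entries per row on average, a convex modification of ACCORD has Frobenius error of order $\sqrt p\,(\bar d\log p/n)^{\gamma}$, where $\gamma=\min\{\eta/(2+\eta),1/2\}$. The bound holds once $n\gtrsim\log p$, whatever the maximum degree. The estimator runs in polynomial time and needs no knowledge of the moments or the sparsity. Thus order $\bar d\log p$ observations suffice for every $\eta>0$, whereas the exponent of the degree in earlier polynomial-time guarantees diverges as $\eta\to0$. We also obtain the minimax rates in the $\ell_1$ and element-wise norms.
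\end{abstract}

\section{Introduction}

Molecular profiling studies measure far more features than they have specimens. Partial correlation networks are useful in such studies because they separate direct associations from those induced by shared regulators. Two properties of the data complicate their estimation. Abundance measurements often have heavy tails, and biological networks contain hubs whose degree is far above the average.

Lee et al.\ \cite{lee} recently made this problem computationally accessible with the ACCORD estimator, which they fitted to $285{,}358$ variables measured on $365$ liver tumors. Their main estimation result \cite[Theorem 4.1]{lee} does not reach such data. It requires more observations than variables, and it requires every variable to be sub-Gaussian. Methods designed for heavy tails exist, but with fewer than four moments their guarantees need a sample size that is superlinear in the degree.

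This paper closes that gap. We keep one hypothesis of \cite[Theorem 4.1]{lee}, namely that linear combinations of the variables have variance bounded below and $2+\eta$ moments bounded above. We clip the data at one level and the residuals at a second, lower level. The resulting estimator, Huber-ACCORD, attains the minimax rate for every $\eta>0$. With four moments it has the rate of \cite{lee}, without their matrix norm factor and with their sample size condition reduced to $n\gtrsim\log p$. We also strengthen the estimation and selection theorems for the unmodified ACCORD estimator under their original hypotheses.

Section~\ref{sec:ch} reviews the available guarantees. Section~\ref{sec:est} defines the estimator, and Section~\ref{sec:stat} states the upper and lower bounds. Section~\ref{sec:disc} discusses what remains open. Proofs are in Appendix~\ref{sec:proofs}.

\section{Challenges}\label{sec:ch}

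Let $X\in\mathbb R^p$, $p\ge4$, have mean zero and covariance $\Sigma^*=(\Theta^*)^{-1}$. ACCORD targets $\Omega^*=(\Theta^*_D)^{-1/2}\Theta^*$, where the subscript $D$ denotes the diagonal part. Write $\omega_i^*$ for the $i$-th row of $\Omega^*$ and $d_i$ for its number of nonzero entries. Put $d=\max_id_i$ and $\bar d=p^{-1}\sum_id_i$, so that the support $S$ of $\Theta^*$ has $|S|=p\bar d$ elements. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are element-wise norms, and $\|\cdot\|_{\infty\to\infty}$ is the largest $\ell_1$ norm of a row.

\begin{assumption}[Moment condition of \cite{lee}]\label{ass}
There are $\alpha,\beta,\eta>0$ such that $\E\ip Xy^2\ge\alpha$ and $\E|\ip Xy|^{2+\eta}\le\beta^{2+\eta}$ for every unit vector $y$.
\end{assumption}

Throughout,
\[
\zeta=\frac{\log p}{n},\qquad q=\min\{2+\eta,4\},\qquad
\gamma=1-\frac2q=\min\Big\{\frac{\eta}{2+\eta},\frac12\Big\}.
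\]
With $\hat\Sigma$ the sample second moment matrix, ACCORD minimizes
\begin{equation}\label{eq:accord}
-\log\det\Omega_D+\tfrac12\operatorname{tr}(\Omega^T\Omega\hat\Sigma)+\lambda\|\Omega\|_1 .
\end{equation}
Theorem 4.1 of \cite{lee} adds sub-Gaussian coordinates to Assumption~\ref{ass}. With $\kappa_\Omega=\|\Omega^*\|_{\infty\to\infty}$, it gives
\begin{equation}\label{eq:old}
\|\hat\Omega-\Omega^*\|_F\lesssim\kappa_\Omega\sqrt{|S|\zeta},\qquad
\|\hat\Omega-\Omega^*\|_1\lesssim\kappa_\Omega|S|\sqrt\zeta,\qquad
\text{if } n\gtrsim|S|\log p .
\end{equation}
Here $|S|\ge p$, and $\kappa_\Omega$ can be of order $\sqrt d$.

For light tails, other row-wise methods are well understood. Sun and Zhang \cite{sz} analyze the scaled lasso for Gaussian data. Cai, Liu and Zhou \cite{clz} obtain minimax rates when the coordinates of both $X$ and $\Theta^*X$ are sub-Gaussian. Ren et al.\ \cite{ren} find the Gaussian element-wise rate. For Gaussian copulas, the row error $\sqrt{d\zeta}$ was recently obtained under $n\gtrsim d\log p$ \cite{copula}.

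For heavy tails, the closest work is that of Avella-Medina et al.\ \cite{am}. They insert an element-wise robust covariance estimate into the method of \cite{clz}, and they assume moments only for the coordinates. Such an estimate has accuracy $\zeta^\gamma$ per entry, so this route yields at best a row error bound of order
\begin{equation}\label{eq:prior}
\sqrt d\,\zeta^{\gamma}.
\end{equation}
Sparse regression with coordinate-wise robust gradients \cite{llc,mg} leads to the same order. The bound \eqref{eq:prior} is optimal when $\eta\ge2$. When $\eta<2$, it is small only if $n\gtrsim d^{1/2+1/\eta}\log p$. This is $d^{3/2}\log p$ with three moments and $d^{10.5}\log p$ with $2.1$ moments.

Other robust regression methods ask more of the design. The median-of-means versions of the lasso in \cite{lm,ll} assume order $\log p$ moments. Convex programs with clipped covariates \cite{fwz,szf,sasai} have been analyzed under at least four moments, with conditions that involve the size of the coefficient vector or a sample size quadratic in the sparsity.

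Two obstacles account for this. First, clipping coordinates does not preserve Assumption~\ref{ass}. Second, an element-wise bound on the clipping bias loses a factor $\sqrt d$ in the Euclidean norm. We handle both by splitting the gradient of the loss into two parts. One part is small in $\ell_\infty$. The other is the covariance of the \emph{unclipped} vector with a scalar that vanishes outside a rare event, so Assumption~\ref{ass} bounds it directly in $\ell_2$.

\section{The Huber-ACCORD Estimator}\label{sec:est}

We use three independent folds of $n$ observations each. Splitting one sample in this way affects only the constants.

\subsection{Loss and estimator}

Let $\psi_\tau(x)=\max\{-\tau,\min\{x,\tau\}\}$, and let $H_\tau(x)=\int_0^x\psi_\tau$ be the Huber function. Put $Y=\psi_T(X)$, applied to each coordinate, and let $\Pn$ denote the average over the first fold. For row $i$ and $u\in\mathbb R^p$ with $u_i>0$, define
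\begin{equation}\label{eq:loss}
\ell_i(u)=-\log u_i+\Pn H_\tau(\ip Yu),\qquad F_i(u)=\ell_i(u)+\lambda\|u\|_1 .
\end{equation}
A \emph{fit} at $(T,\tau,\lambda)$ is any $u$, computed from the first fold, with $F_i(u)\le\min F_i+\zeta$.

For $T=\tau=\infty$, the sum of the $F_i$ is \eqref{eq:accord}, and each row is a version of the convex penalized likelihood of \cite{sbg}. The combination of a Huber loss with clipped covariates appears in regression in \cite{szf,sasai}. For a row with $s$ relevant entries, our analysis uses the levels
\[
T\asymp\zeta^{-1/q},\qquad \tau\asymp(s\zeta)^{-1/q},\qquad \lambda\asymp(s\zeta)^\gamma/\sqrt s .
\]

\subsection{Algorithm}

The forward-backward iteration of \cite{lee} applies with one change. If $\mathbf Y$ is the clipped $n\times p$ data matrix, the gradient of the smooth part becomes $n^{-1}\psi_\tau(\Omega\mathbf Y^T)\mathbf Y$. The proximal step and the two matrix products are unchanged.

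This gradient has Lipschitz constant at most $pT^2$. Differentiating $t\mapsto F_i(tu)$ at $t=1$ shows that an exact minimizer satisfies
\begin{equation}\label{eq:self}
\Pn\big[\ip Yu\,\psi_\tau(\ip Yu)\big]+\lambda\|u\|_1=1,
\end{equation}
so $\|u\|_1\le1/\lambda$. By \cite[Theorem 3.1]{bt}, the iteration started at $e_i$ reaches a fit within $\lceil pT^2(1+1/\lambda)^2/\zeta\rceil$ steps. This is polynomial in $n$ and $p$ on the grid below.

\subsection{Tuning}

Let $\mathcal G$ be the set of integer powers of two in $[\zeta,1/\zeta]$. In row $i$, let $u^{[s]}$ keep the $i$-th entry of $u$ and the $s-1$ other entries of largest modulus, and set the rest to zero. The candidate set $\mathcal C_i$ consists of $e_i$ and all vectors $u^{[s]}$, where $s\in\mathcal G\cap\mathbb N$ and $u$ is the computed fit at a point of $\mathcal G^3$.

Let $B$ be the smallest odd integer with $B\ge100\log p$. Take $B$ disjoint blocks of size $\lfloor n/B\rfloor$ from fold $k$, and let $\mom_k$ be the median of the block averages. Fix $\bar\gamma\in(0,1/2]$ and put $\pen(u)=(\|u\|_0\zeta)^{2\bar\gamma}$. Define
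\begin{gather}
D_i(u,v)=-\log\frac{u_i}{v_i}+\frac12\mom_2\big[\ip Xu^2-\ip Xv^2\big]+\pen(u)-\pen(v),\notag\\
\hat\omega_i\in\argmin_{u\in\mathcal C_i}\ \max_{v\in\mathcal C_i}D_i(u,v).\label{eq:select}
\end{gather}
The \emph{Huber-ACCORD estimator} $\hat\Omega$ has rows $\hat\omega_i$. Rule \eqref{eq:select} applies the median-of-means comparison principle of \cite{lm,ll} to the ACCORD risk. With the default $\bar\gamma=1/2$, the procedure uses no information about the distribution.

\subsection{Bias correction}

For element-wise estimation, let $\tilde\theta_i=\hat\omega_{ii}\hat\omega_i$ and set
\begin{equation}\label{eq:debias}
\breve\theta_{ij}=\tilde\theta_{ij}+\tilde\theta_{ji}-\mom_3\big[\ip X{\tilde\theta_i}\ip X{\tilde\theta_j}\big].
\end{equation}
This is the correction of Jankov\'a and van de Geer \cite{jvdg}, with a median of means in place of the sample mean.

\section{Statistical Properties}\label{sec:stat}

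The positive constants $c,C,c_0,C_0,\dots$ depend only on $(\alpha,\beta,\eta)$ unless stated otherwise. Unnumbered constants may change from line to line.

\subsection{Estimation error bounds}

Define the row-wise benchmark
\[
r_i=\min\Big\{1,\ \min_{s\ge1}\big[\|\omega_i^*-(\omega_i^*)^{[s]}\|_2+(s\zeta)^\gamma\big]\Big\}
\ \le\ \min\{1,d_i\zeta\}^\gamma .
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, $C_0\log p\le n\le e^p$, and $\bar\gamma\in[\gamma,1/2]$. With probability at least $1-4p^{-2}$, the Huber-ACCORD estimator satisfies the following.
\begin{enumerate}
\item[(a)] $\|\hat\omega_i-\omega_i^*\|_2\le Cr_i$ for every $i$, and
\[
\|\hat\Omega-\Omega^*\|_F\le C\sqrt p\,\min\Big\{1,\frac{\bar d\log p}{n}\Big\}^{\gamma}.
\]
\item[(b)] If $\bar\gamma=\gamma$, then $\|\hat\omega_i\|_0\le Cd_i$ and $\|\hat\omega_i-\omega_i^*\|_1\le C\sqrt{d_i}\,r_i$ for every $i$, and
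\[
\|\hat\Omega-\Omega^*\|_1\le Cp\sqrt{\bar d}\,\min\Big\{1,\frac{\bar d\log p}{n}\Big\}^{\gamma}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $\eta\ge2$ the two bounds are at most $C\sqrt{|S|\zeta}$ and $C|S|\sqrt\zeta$. Compared with \eqref{eq:old}, sub-Gaussianity and the factor $\kappa_\Omega$ are gone, and the required sample size is divided by $|S|$. For $\eta<2$ the row error $(d\zeta)^\gamma$ improves on \eqref{eq:prior} by the factor $d^{1/2-\gamma}$. In every case $p^{-1}\|\hat\Omega-\Omega^*\|_F^2$ is small once $n$ is large relative to $\bar d\log p$. The bound by $r_i$ also covers rows that are only approximately sparse.
\end{remark}

If the coordinates are sub-Gaussian, as in \cite{lee}, no clipping is needed and the exponent is $1/2$ for every $\eta$.

\begin{theorem}\label{thm:plain}
Suppose that Assumption~\ref{ass} holds and each $X_j/\sqrt{\Sigma^*_{jj}}$ is sub-Gaussian with parameter $\sigma$. There are $C_0,C_1,C$, depending only on $(\alpha,\beta,\eta,\sigma)$, with the following property. If $n\ge C_0\log p$ and $\lambda=C_1\sqrt\zeta$, then with probability at least $1-3p^{-2}$ every minimizer $\hat\Omega$ of \eqref{eq:accord} satisfies
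\[
\|\hat\omega_i-\omega_i^*\|_2\le C\sqrt{d_i\zeta},\qquad
\|\hat\omega_i-\omega_i^*\|_1\le Cd_i\sqrt\zeta\qquad\text{for all }i.
\]
In particular, $\|\hat\Omega-\Omega^*\|_F\le C\sqrt{|S|\zeta}$ and $\|\hat\Omega-\Omega^*\|_1\le C|S|\sqrt\zeta$.
\end{theorem}

\subsection{Edge selection and sign consistency}

\begin{theorem}\label{thm:sup}
Under the conditions of Theorem~\ref{thm:main}, with probability at least $1-5p^{-2}$,
\[
|\breve\theta_{ij}-\theta^*_{ij}|\le C(\zeta^\gamma+r_ir_j)\le t_n:=C\big(\zeta^\gamma+\min\{1,d\zeta\}^{2\gamma}\big)
\qquad\text{for all }i,j.
\]
On this event, the entries with $|\breve\theta_{ij}|>t_n$ contain no false edge. They contain, with the correct sign, every edge with $|\theta^*_{ij}|>2t_n$.
\end{theorem}

\begin{remark}
With four moments and $n\ge d^2\log p$, this gives the order $\sqrt\zeta$ of \cite[Theorem 4.2]{lee} without irrepresentability or exponential tails. The polynomial-tail version in \cite{lee} needs $n$ to grow as a power of $p$. The hypotheses are not nested, however, since those results do not use Assumption~\ref{ass}.
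\end{remark}

Under the hypotheses of \cite[Theorem 4.2]{lee} itself, the degree can be deleted from the sample size condition. Let $J_i$ be the support of $\omega_i^*$ and put $\Gamma^i=\Sigma^*+(\omega^*_{ii})^{-2}e_ie_i^T$. The Hessian in \cite{lee} is block diagonal with blocks $\Gamma^i$. Their irrepresentability condition, with constant $\iota\in(0,1]$, and their quantity $\kappa_\Gamma$ therefore read
\begin{equation}\label{eq:irr}
\max_i\|\Gamma^i_{J_i^cJ_i}(\Gamma^i_{J_iJ_i})^{-1}\|_{\infty\to\infty}\le1-\iota,\qquad
\kappa_\Gamma=\max_i\|(\Gamma^i_{J_iJ_i})^{-1}\|_{\infty\to\infty}.
\end{equation}

\begin{proposition}\label{prop:irr}
Assume \eqref{eq:irr}, $\lambda>0$, and $\kappa_\Omega\|\hat\Sigma-\Sigma^*\|_\infty\le\iota\lambda/10$. Then every minimizer $\hat\Omega$ of \eqref{eq:accord} is supported on $S$. If also $\kappa_\Gamma^2\lambda\le\min_i(\omega_{ii}^*)^3$, then $\|\hat\Omega-\Omega^*\|_\infty\le3\kappa_\Gamma\lambda$.
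\end{proposition}

\begin{remark}
With the penalty level of \cite[Theorem 4.2]{lee}, the condition on $\hat\Sigma$ is the event used in their proof. For sub-Gaussian coordinates it has high probability once $n\gtrsim\log p$. With the other quantities held fixed, their requirement $n\gtrsim d^2\log p$ thus becomes $n\gtrsim\log p$.
\end{remark}

\subsection{Minimax lower bounds}

Let $\mathcal P(d)$ be the class of continuous zero-mean distributions that satisfy Assumption~\ref{ass} and have $\max_id_i\le d$.

\begin{theorem}\label{thm:lower}
Let $\beta^2\ge4(1+\eta)\alpha$ and let $d$ be an integer with $2\le d\le p/240$. Put $\epsilon=\min\{1,d\log(p/d)/n\}$. For any estimator $\hat\Omega$ based on $n$ observations, each of the following events has probability at least $1/4$ under some member of $\mathcal P(d)$:
\begin{enumerate}
\item[(a)] $\|\hat\Omega-\Omega^*\|_F\ge c\sqrt p\,\epsilon^\gamma$;
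\item[(b)] $\|\hat\Omega-\Omega^*\|_1\ge cp\sqrt d\,\epsilon^\gamma$;
\item[(c)] $\|\hat\Omega-\Omega^*\|_\infty\ge c\min\{1,\zeta^\gamma+(d\zeta)^{2\gamma}\}$, provided that $d\le p^{1/3}$.
\end{enumerate}
The same holds with $\Theta^*$ in place of $\Omega^*$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} is therefore minimax optimal whenever $2\le d\le p^{1-\delta}$ for a fixed $\delta>0$, whether $d$ bounds the maximum or the average number of nonzero entries per row. Theorem~\ref{thm:sup} is optimal for $2\le d\le p^{1/3}$. The exponent $1-2/q$ is familiar from covariance estimation without sparsity \cite{tik}, and mean estimation without a variance has an analogous rate \cite{cher}.
\end{remark}

\section{Discussion}\label{sec:disc}

Heavy tails change the exponent of the estimation error. They do not change the order $\bar d\log p$ of the sample size at which a partial correlation network becomes estimable, and the optimal rate is attained with the matrix products that make ACCORD scalable.

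Some questions remain. For $\eta<2$, our $\ell_1$ bound requires knowing $\eta$, whereas the Frobenius and element-wise bounds do not. We have not determined the spectral norm rate in that range. The results are theoretical: the constants, the grid and the iteration bound are not optimized, and we report no experiments.

\appendix
\section{Proofs}\label{sec:proofs}

The definition of $\Omega^*$ gives
\begin{equation}\label{eq:row}
\Sigma^*\omega_i^*=e_i/\omega_{ii}^*,\qquad (\omega_i^*)^T\Sigma^*\omega_i^*=1 .
\end{equation}
Under Assumption~\ref{ass}, the spectrum of $\Sigma^*$ lies in $[\alpha,\beta^2]$ and $\|\ip Xy\|_{L^q}\le\beta\|y\|_2$. Hence $\beta^{-1}\le\omega_{ii}^*\le\|\omega_i^*\|_2\le\alpha^{-1/2}$. In the upper bounds we may take $\zeta$ below any given constant by enlarging $C_0$.

We use Bernstein's inequality \cite[Theorem 2.10]{blm} in the following form. If $\E|Z|^k\le k!\,vM^{k-2}$ for all integers $k\ge2$, and in particular if $\E Z^2\le v$ and $|Z|\le M$, then
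\begin{equation}\label{eq:bern}
|\Pn Z-\E Z|\le C(\sqrt{v\zeta}+M\zeta)\quad\text{with probability at least }1-p^{-4}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

Fix a row $i$ and an integer $s\ge1$ with $\pi:=s\zeta\le1$. Let $w=(\omega_i^*)^{[s]}$, with support $J$. Choose deterministic levels
\begin{equation}\label{eq:levels}
\zeta^{-1/q}\le T\le2\zeta^{-1/q},\qquad \pi^{-1/q}\le\tau\le2\pi^{-1/q}.
\end{equation}

\subsubsection{Splitting the gradient}

\begin{lemma}\label{lem:score}
With probability at least $1-p^{-3}$, we have $\nabla\ell_i(w)=g+b$, where
\[
\|g\|_\infty\le C\pi^\gamma/\sqrt s,\qquad \|b\|_2\le C\big(\pi^\gamma+\|w-\omega_i^*\|_2\big).
\]
\end{lemma}

\begin{proof}
Let $V=\ip Xw$ and $U=\psi_\tau(\ip Yw)$. These agree outside the event
\[
E=\Big\{\max_{j\in J}|X_j|>T\Big\}\cup\{|V|>\tau\}.
\]
By Markov's inequality, $\Pr(E)\le s\beta^qT^{-q}+C\tau^{-q}\le C\pi$. Therefore
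\[
\|U\|_{L^q}\le\|V\|_{L^q}+\tau\Pr(E)^{1/q}\le C .
\]
Since $w_i=\omega^*_{ii}$, identity \eqref{eq:row} gives $\nabla\ell_i(w)=\Pn(YU)-\Sigma^*\omega_i^*=g+b$, with
\[
g=(\Pn-\E)(YU)+\E[(Y-X)U],\qquad b=\E[X(U-V)]+\Sigma^*(w-\omega_i^*).
\]
For a unit vector $y$, H\"older's inequality yields
\[
|\E[\ip Xy(U-V)1_E]|\le\beta\,\|U-V\|_{L^q}\Pr(E)^{1-2/q}\le C\pi^\gamma .
\]
This proves the bound on $b$.

For $g$, first note that $|\E[(Y_j-X_j)U]|\le\tau\beta^qT^{1-q}\le CT\tau\zeta$. Next, $|Y_jU|\le T\tau$. Since $2<q\le4$, H\"older's inequality also gives
\[
\E[Y_j^2U^2]\le\tau^{4-q}\E[X_j^2|U|^{q-2}]\le C\tau^{4-q}.
\]
By \eqref{eq:bern} and a union bound over $j$, we have $\|g\|_\infty\le C(\tau^{2-q/2}\sqrt\zeta+T\tau\zeta)$ with the stated probability. Substituting $\zeta=\pi/s$ and \eqref{eq:levels}, the two terms are at most $C\pi^\gamma s^{-1/2}$ and $C\pi^\gamma s^{-1+1/q}$. The claim follows because $q>2$.
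\end{proof}

\subsubsection{Verifying restricted strong convexity}

If $|x|\le\tau-1$, then $H_\tau(x+h)-H_\tau(x)-\psi_\tau(x)h\ge H_1(h)$ for all $h$. Since $-\log$ is convex, it follows that whenever $w_i+\Delta_i>0$,
\begin{equation}\label{eq:breg}
\begin{split}
\mathcal E(\Delta)&:=\ell_i(w+\Delta)-\ell_i(w)-\ip{\nabla\ell_i(w)}{\Delta}\\
&\ \ge Q(\Delta):=\Pn\big[1\{|\ip Yw|\le\tau-1\}H_1(\ip Y\Delta)\big].
\end{split}
\end{equation}
The next proof adapts the small-ball and sparsification arguments of \cite{lecm,oli} to the function $Q$. Clipping preserves a small-ball bound in sparse directions, even though it need not preserve Assumption~\ref{ass}.

\begin{lemma}\label{lem:rsc}
If $\pi\le c_0$, then with probability at least $1-2p^{-3}$,
\begin{equation}\label{eq:rsc}
Q(\Delta)\ge cH_1(\|\Delta\|_2)-C\zeta\|\Delta\|_1^2\qquad\text{for all }\Delta\in\mathbb R^p .
\end{equation}
Under the hypotheses of Theorem~\ref{thm:plain}, the same holds for $T=\tau=\infty$ with no condition on $s$.
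\end{lemma}

\begin{proof}
Put $t_0=\sqrt{\alpha/2}$. For a unit vector $y$, H\"older's inequality gives
\[
\alpha\le\alpha/2+\beta^2\Pr(|\ip Xy|\ge t_0)^\gamma .
\]
The probability on the right is thus at least $4\delta:=(\alpha/(2\beta^2))^{1/\gamma}$.

Let $m=\lfloor c_1/\zeta\rfloor\ge1$, with $c_1$ small. For an $m$-sparse unit vector $y$, define
\[
A_y=\{x:\ |\ip xy|\ge t_0,\ |\ip xw|\le\tau-1\}.
\]
Some coordinate in the support of $y$ is clipped with probability at most $m\beta^q\zeta$. If $c_0$ is small, then $\tau\ge2$, and $\Pr(|\ip Yw|>\tau-1)\le C\pi$ as in Lemma~\ref{lem:score}. For small $c_0$ and $c_1$ we conclude that $\Pr(Y\in A_y)\ge2\delta$.

The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{dgl} states that the empirical frequencies of a class of sets are all within $\delta$ of their probabilities, except with probability $8\mathcal Ne^{-n\delta^2/32}$. Here $\mathcal N$ is the largest number of subsets that the class cuts from $n$ points. Each $A_y$ is a fixed set intersected with a union of two half-spaces in at most $m$ coordinates. By Sauer's lemma,
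\[
\log\mathcal N\le m\log p+2(m+1)\log\frac{en}{m+1}\le n\Big(c_1+4c_1\log\frac e{2c_1}\Big)\le\frac{n\delta^2}{64}
\]
for small $c_1$. So with probability at least $1-p^{-3}$, every $A_y$ has empirical frequency at least $\delta$. On this event,
\begin{equation}\label{eq:sparse}
Q(z)\ge\delta H_1(t_0\|z\|_2)\ge cH_1(\|z\|_2)\qquad\text{for all $m$-sparse }z.
\end{equation}
Also $Y_j^2\le T^2\le4/\zeta$ and $\E Y_j^4\le T^2\beta^2$. By \eqref{eq:bern}, $\max_j\Pn Y_j^2\le C$ with probability at least $1-p^{-3}$.

Fix data for which both events hold, and let $\Delta\ne0$. Let $Z$ be the average of $m$ independent random vectors, each equal to $\|\Delta\|_1\operatorname{sign}(\Delta_j)e_j$ with probability $|\Delta_j|/\|\Delta\|_1$. Then $Z$ is $m$-sparse and has mean $\Delta$. Since $H_1'$ is $1$-Lipschitz, every $x\in\mathbb R^p$ satisfies
\[
\E_ZH_1(\ip xZ)\le H_1(\ip x\Delta)+\frac{\|\Delta\|_1}{2m}\sum_j|\Delta_j|x_j^2 .
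\]
Hence $\E_ZQ(Z)\le Q(\Delta)+C\|\Delta\|_1^2/m$. By \eqref{eq:sparse} and Jensen's inequality, $\E_ZQ(Z)\ge cH_1(\|\Delta\|_2)$. As $1/m\le C\zeta$, this proves \eqref{eq:rsc}.

If $T=\tau=\infty$, then $Y=X$ and $\Pr(Y\in A_y)\ge4\delta$ directly. Sub-Gaussianity and \eqref{eq:bern} give $\max_j\Pn X_j^2\le C$. The rest of the argument is unchanged.
\end{proof}

\begin{lemma}\label{lem:det}
Suppose that \eqref{eq:rsc} holds, $\nabla\ell_i(w)=g+b$, and $\lambda\ge\max\{2\|g\|_\infty,\sqrt\zeta\}$. Put $\varrho=\|b\|_2+\lambda\sqrt s$. There is $c_2\le1$ such that if $\varrho\le c_2$, every fit $u$ satisfies
\[
\|u-w\|_2\le C\varrho,\qquad \|u-w\|_1\le C\varrho^2/\lambda .
\]
\end{lemma}

\begin{proof}
Let $\Delta=(u-w)/\max\{1,\|u-w\|_2\}$ and $x=\|\Delta\|_2\le1$. By convexity, $F_i(w+\Delta)\le F_i(w)+\zeta$. We also have $\|w+\Delta\|_1-\|w\|_1\ge\|\Delta\|_1-2\sqrt s\,x$ and $\zeta\le\varrho^2$. Therefore
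\begin{equation}\label{eq:basic}
\mathcal E(\Delta)+\tfrac\lambda2\|\Delta\|_1\le\zeta+\|b\|_2x+2\lambda\sqrt s\,x\le\varrho^2+2\varrho x\le3 .
\end{equation}
Since $\mathcal E\ge0$, this gives $\zeta\|\Delta\|_1^2\le\lambda^2\|\Delta\|_1^2\le12(\varrho^2+2\varrho x)$. Now \eqref{eq:breg}, \eqref{eq:rsc} and $H_1(x)=x^2/2$ yield $x^2\le C(\varrho^2+\varrho x)$, so $x\le C\varrho$. For small $c_2$ this forces $x<1$, and hence $\Delta=u-w$. The $\ell_1$ bound follows from \eqref{eq:basic}.
\end{proof}

\subsubsection{Putting things together}

We need a standard property of the median of means \cite{bcl}.

\begin{lemma}\label{lem:mom}
For fixed $y,z\in\mathbb R^p$, with probability at least $1-p^{-12}$,
\[
\big|\mom_k[\ip Xy\ip Xz]-y^T\Sigma^*z\big|\le C\zeta^\gamma\|y\|_2\|z\|_2 .
\]
\end{lemma}

\begin{proof}
Put $a=q/2\in(1,2]$, so that $1-1/a=\gamma$. The product has $L^a$ norm at most $M=\beta^2\|y\|_2\|z\|_2$. Independent centered variables satisfy $\E|\sum_l Z_l|^a\le2\sum_l\E|Z_l|^a$ \cite{vbe}. By Markov's inequality, a block average therefore errs by more than $16M\lfloor n/B\rfloor^{-\gamma}$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $e^{-B/8}\le p^{-12}$.
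\end{proof}

Let $R_i(u)=-\log u_i+\frac12u^T\Sigma^*u$ be the ACCORD risk of row $i$, and put $G_i(u)=R_i(u)-R_i(\omega_i^*)+\pen(u)$. With $t=u_i/\omega_{ii}^*$, identity \eqref{eq:row} gives
\begin{equation}\label{eq:G}
\begin{split}
G_i(u)&=\tfrac12(u-\omega_i^*)^T\Sigma^*(u-\omega_i^*)+(t-1-\log t)+\pen(u)\\
&\ge\tfrac\alpha2\|u-\omega_i^*\|_2^2+\pen(u).
\end{split}
\end{equation}

\emph{Step 1: a good candidate exists.} We claim that with probability at least $1-3p^{-3}$, some $u^\circ\in\mathcal C_i$ has $G_i(u^\circ)\le Cr_i^2$. Let $c_3<1$ be a small constant. If $r_i>c_3$, take $u^\circ=e_i$, for which $G_i(e_i)\le C$.

Otherwise, take the $s$ that attains $r_i$ and round it up to a power of two. Then $\|w-\omega_i^*\|_2+\pi^\gamma\le2r_i$, so $\pi\le c_0$ and $s\in\mathcal G$ if $c_3$ is small. Note that $\sqrt\zeta\le\pi^\gamma/\sqrt s\le1$. Let $C_2\ge1$ be at least twice the constant in Lemma~\ref{lem:score}. For small $\zeta$, the grid contains levels $T,\tau$ satisfying \eqref{eq:levels}, and a $\lambda$ between $C_2\pi^\gamma/\sqrt s$ and twice that value.

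Lemmas~\ref{lem:score}--\ref{lem:det} now apply with $\varrho\le Cr_i\le c_2$. They show that the corresponding fit has $\|u-w\|_2\le Cr_i$. Put $u^\circ=u^{[s]}$. The support of $w$ contains $i$ and has at most $s$ elements, so $\|u^\circ-u\|_2\le\|w-u\|_2$. Hence $\|u^\circ-\omega_i^*\|_2\le Cr_i$. For $u^\circ$ we have $|t-1|\le Cr_i\le1/2$, so $t-1-\log t\le(t-1)^2$. Finally, $\pen(u^\circ)\le\pi^{2\bar\gamma}\le\pi^{2\gamma}\le4r_i^2$. The claim follows from \eqref{eq:G}.

\emph{Step 2: the selected candidate is good.} Condition on the first fold, on the event that Step 1 succeeds in every row. Since $n\le e^p$, we have $|\mathcal G|\le3p+1\le p^2$ and $|\mathcal C_i|\le p^8+1$. Apply Lemma~\ref{lem:mom} to the pair $v-u^\circ$, $v+u^\circ$ for every $i$ and every $v\in\mathcal C_i$. The total failure probability is at most $p^{-2}$.

Write $x=\|v-\omega_i^*\|_2$, and recall that $\zeta^\gamma\le r_i\le1$. For small $\zeta$,
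\begin{align*}
|D_i(v,u^\circ)-G_i(v)+G_i(u^\circ)|&\le C\zeta^\gamma(x+r_i)(x+1)\\
&\le C\zeta^\gamma x^2+Cr_ix+Cr_i^2\le\tfrac\alpha4x^2+Cr_i^2 .
\end{align*}
By \eqref{eq:G}, $D_i(v,u^\circ)\ge\frac12G_i(v)-C_3r_i^2$ for all $v\in\mathcal C_i$. Since $B$ is odd, $D_i$ is antisymmetric, and so $\max_vD_i(u^\circ,v)\le C_3r_i^2$. The definition \eqref{eq:select} then gives
\[
\tfrac12G_i(\hat\omega_i)-C_3r_i^2\le D_i(\hat\omega_i,u^\circ)\le\max_vD_i(u^\circ,v)\le C_3r_i^2 .
\]
By \eqref{eq:G}, with overall probability at least $1-4p^{-2}$,
\[
\|\hat\omega_i-\omega_i^*\|_2\le Cr_i,\qquad (\|\hat\omega_i\|_0\zeta)^{2\bar\gamma}\le Cr_i^2\le C(d_i\zeta)^{2\gamma}\qquad\text{for all }i.
\]
If $\bar\gamma=\gamma$, the second inequality gives $\|\hat\omega_i\|_0\le Cd_i$, and the row $\ell_1$ bound follows by Cauchy--Schwarz. The functions $\min\{1,x\zeta\}^{2\gamma}$ and $\sqrt x\min\{1,x\zeta\}^\gamma$ are concave in $x$, because $\gamma\le1/2$. Summing over rows and applying Jensen's inequality gives the matrix bounds. \qed

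\subsection{Proof of Theorem \ref{thm:plain}}

Take $T=\tau=\infty$, $w=\omega_i^*$ and $s=d_i$, and put $V=\ip Xw$. Then $\nabla\ell_i(w)=(\Pn-\E)(XV)$. For $a\ge2$, sub-Gaussianity gives $\|X_j\|_{L^a}\le C\sqrt a$. Since $\|w\|_1\le C\sqrt{d_i}$, also $\|V\|_{L^a}\le C\sqrt{d_ia}$. For an integer $k\ge2$, H\"older's inequality with $a=(2k-2)/\gamma$ yields
\[
\E|X_jV|^k\le\|V\|_{L^q}^2\|V\|_{L^a}^{k-2}\|X_j\|_{L^a}^k\le k!\,C\,(C\sqrt{d_i})^{k-2}.
\]
If $d_i\zeta\le1$, then \eqref{eq:bern} gives $\|\nabla\ell_i(w)\|_\infty\le C\sqrt\zeta$ with probability at least $1-p^{-3}$. Choose $C_1\ge1$ so that this bound is at most $\lambda/2$. We work on the event that it holds for all such rows and that \eqref{eq:rsc} holds.

If $\lambda\sqrt{d_i}\le c_2$, then $d_i\zeta\le1$, and Lemma~\ref{lem:det} with $b=0$ gives both bounds.

Otherwise $d_i\zeta\ge c$. By \eqref{eq:self}, the row $u=\hat\omega_i$ satisfies $u^T\hat\Sigma u\le1$ and $\|u\|_1\le\zeta^{-1/2}$. Since $Q(u)\le\frac12u^T\hat\Sigma u$, inequality \eqref{eq:rsc} gives $\|u\|_2\le C$. Hence
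\[
\|u-w\|_2\le C\le C'\sqrt{d_i\zeta},\qquad \|u-w\|_1\le\zeta^{-1/2}+C\sqrt{d_i}\le C'd_i\sqrt\zeta .
\]
Summing over rows completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sup}}

The rows of $\Theta^*$ are $\theta_i^*=\omega_{ii}^*\omega_i^*$. On the event of Theorem~\ref{thm:main}, we therefore have $\|\tilde\theta_i-\theta_i^*\|_2\le Cr_i$ and $\|\tilde\theta_i\|_2\le C$. Since $\Sigma^*\theta_i^*=e_i$,
\[
\tilde\theta_{ij}+\tilde\theta_{ji}-\tilde\theta_i^T\Sigma^*\tilde\theta_j-\theta_{ij}^*
=-(\tilde\theta_i-\theta_i^*)^T\Sigma^*(\tilde\theta_j-\theta_j^*).
\]
The right side has modulus at most $Cr_ir_j$. Condition on the first two folds and apply Lemma~\ref{lem:mom} to the $p^2$ medians in \eqref{eq:debias}. This gives the error bound, and the statements on selection follow from it. \qed

\subsection{Proof of Proposition \ref{prop:irr}}

We use the witness construction of \cite{rav,lee}, but solve its optimality equations exactly. Fix $i$ and write $J=J_i$, $w=\omega_i^*$, $W=\hat\Sigma-\Sigma^*$ and $K=(\Gamma^i_{JJ})^{-1}$. By \eqref{eq:row}, $(\Sigma^*_{JJ})^{-1}e_i=w_iw_J$ and $\Sigma^*_{J^cJ}w_J=0$. The Sherman--Morrison formula gives
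\[
K=(\Sigma^*_{JJ})^{-1}-\tfrac12w_Jw_J^T .
\]
In particular $Ke_i=\frac12w_iw_J$, so $\|w\|_1\le2\kappa_\Gamma/w_i$.

Let $u$ minimize $F_i$, with $T=\tau=\infty$, over vectors supported on $J$. The gradient $\nabla\ell_i(w)=Ww$ has entries of modulus at most $\lambda/10$. By convexity,
\[
\lambda\|u\|_1\le\lambda\|w\|_1+\tfrac{\lambda}{10}(\|u\|_1+\|w\|_1).
\]
Thus $\|u\|_1\le2\kappa_\Omega$ and $\|Wu\|_\infty\le\iota\lambda/5$.

The optimality condition is $\Sigma^*_{JJ}u_J=e_i/u_i-\xi$, where $\xi=\lambda z+(Wu)_J$ and $\|z\|_\infty\le1$. Put $t=u_i/w_i$. Multiplying by $w_J^T$ gives $w_J^T\xi=1/t-t$. Solving for $u_J$ then gives
\begin{equation}\label{eq:exact}
u_J-w_J=-K\xi+\frac{(1-t)^2}{2t}\,w_J,\qquad \frac{(1-t)^2}{2t}\le\frac{(w_J^T\xi)^2}{8}.
\end{equation}
Consequently $(\nabla\ell_i(u))_{J^c}=-\Gamma^i_{J^cJ}K\xi+(Wu)_{J^c}$. By \eqref{eq:irr}, its entries have modulus at most
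\[
(1-\iota)(1+\iota/5)\lambda+\iota\lambda/5<\lambda .
\]
By convexity, $F_i(v)\ge F_i(u)+\sum_{j\notin J}(\lambda-|\partial_j\ell_i(u)|)|v_j|$ for every $v$. Hence every unrestricted minimizer is supported on $J$, and \eqref{eq:exact} applies to it. Finally, $\|\xi\|_\infty\le1.2\lambda$, so under the second hypothesis
\[
\|u-w\|_\infty\le1.2\kappa_\Gamma\lambda+\tfrac18\|w\|_1^3(1.2\lambda)^2
\le\kappa_\Gamma\lambda\big(1.2+1.44\,\kappa_\Gamma^2\lambda/w_i^3\big)\le3\kappa_\Gamma\lambda .
\]
\qed

\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection{A family of scale mixtures}

We place all information about the network in a rare mixture component. Given $\epsilon_0\in(0,1]$, put $\pi=\epsilon_0$ if $\eta\le2$ and $\pi=1$ otherwise. In both cases $\pi\ge\epsilon_0$ and $\pi^{1-2\gamma}\epsilon_0^{2\gamma}=\epsilon_0$. Let $\nu=1-\pi+\pi^\gamma\in[1,2]$.

For a symmetric matrix $D$ with spectral norm $\|D\|_{\rm op}\le\pi^\gamma/4$, put $A=\nu\pi^{-\gamma}D$, so that $\|A\|_{\rm op}\le1/2$. Define
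\[
P_D=(1-\pi)\,N(0,\nu^{-1}I)+\pi\,N\big(0,\nu^{-1}\pi^{\gamma-1}(I+A)\big).
\]
This distribution has covariance $I+D\succeq\frac34I$. With $a=2+\eta$, we have $\pi\cdot\pi^{(\gamma-1)a/2}=1$. A standard normal variable has $L^a$ norm at most $\sqrt{a-1}$. So every unit vector $y$ satisfies
\[
\|\ip Xy\|_{L^a}\le\sqrt{1+\eta}\,\big(1+(3/2)^{a/2}\big)^{1/a}\le\sqrt{3(1+\eta)} .
\]
After multiplication of $X$ by $\sqrt{4\alpha/3}$, Assumption~\ref{ass} holds. This rescaling changes only the constant $c$, and we omit it. Below, $k=d-1$ and $h=\epsilon_0^\gamma/(16\sqrt k)$.

\subsubsection{Parts (a) and (b)}

Let $m=\lfloor p/(2k)\rfloor\ge120$ and $\epsilon_0=\min\{1,k\log m/n\}$. Since $m\ge\sqrt{p/d}$, we have $\epsilon_0\ge\epsilon/4$. Consider the bipartite graphs whose biadjacency matrix is a $k\times k$ array of $m\times m$ permutation matrices. Each is $k$-regular, has $2km\le p$ vertices, and has $N=k^2m\ge pk/4$ edges.

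A uniform permutation contains $l$ prescribed edges with probability at most $(m-l)!/m!\le(e/m)^l$. Hence the fraction of graphs that share at least $N/2$ edges with a given one is at most $2^N(e/m)^{N/2}\le m^{-N/4}$. Greedy selection produces at least $m^{N/4}$ graphs, any two of which differ in at least $N$ edges.

By the theorem of Marcus, Spielman and Srivastava \cite{mss}, every $k$-regular bipartite graph has a signed adjacency matrix of spectral norm at most $2\sqrt k$. For each selected graph, let $M$ be $h$ times such a matrix, padded with zeros, and put $D=(I+M)^{-1}-I$. Then $\|M\|_{\rm op}\le\pi^\gamma/8$, and $\|D\|\le\frac87\|M\|$ in both the spectral and Frobenius norms. Thus $P_D\in\mathcal P(d)$. Since $M$ has zero diagonal, $\Theta^*=\Omega^*=I+M$.

Use convexity of the Kullback--Leibler divergence, the inequality $x-\log(1+x)\le x^2$ for $|x|\le1/2$, and $\|M\|_F^2=2Nh^2$. These give
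\[
n\,{\rm KL}(P_D\|P_0)\le\tfrac12n\pi\|A\|_F^2\le6n\pi^{1-2\gamma}Nh^2=\frac{6n\epsilon_0N}{256k}\le\frac1{10}\log m^{N/4}.
\]
By Fano's inequality, any rule for identifying the graph errs with probability at least $1/2$ under some member of the family. Distinct targets are at distance at least
\[
h\sqrt{2N}\ \text{ in }\|\cdot\|_F,\qquad 2Nh\ \text{ in }\|\cdot\|_1,\qquad h\ \text{ in }\|\cdot\|_\infty .
\]
Selecting the target nearest to $\hat\Omega$ proves (a) and (b). The case $d=2$ also gives the element-wise lower bound $c\min\{1,\zeta\}^\gamma$.

\subsubsection{Part (c)}

It remains to obtain the lower bound $c\min\{1,d\zeta\}^{2\gamma}$. We place a sparse mixture alternative, as in \cite{ren}, inside the rare component. Put $\epsilon_0=\min\{1,k\zeta\}$. Take $k$ disjoint subsets of $\{2,\dots,p\}$ of common size $m\ge p/(4k)$. Let $v$ have the entry $h$ at one uniformly chosen position in each subset, and zeros elsewhere. Put $D=e_1v^T+ve_1^T$.

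Then $\|D\|_{\rm op}=\|v\|_2=\epsilon_0^\gamma/16$. The precision matrix differs from $I$ only on a $d\times d$ block, so $P_D\in\mathcal P(d)$. Moreover $\theta_{11}^*=(1-\|v\|_2^2)^{-1}$. Both $\theta_{11}^*$ and $\omega_{11}^*$ therefore exceed their value $1$ under $P_0$ by at least $\epsilon_0^{2\gamma}/512$.

Reveal the mixture label of each observation, which can only make testing easier. Let $L,L'$ be the one-observation likelihood ratios with respect to $P_0$ for two vectors $v,v'$. Put $x=\nu^2\pi^{-2\gamma}\ip v{v'}\in[0,1/2]$. Gaussian integration gives
\[
\E_0[LL']=1-\pi+\pi\det(I-AA')^{-1/2}=1+\frac{\pi x}{1-x}\le e^{2\pi x}.
\]
For independent $v,v'$, the size $O$ of their common support is binomial with parameters $k$ and $1/m$. Also $2n\pi x\le8n\pi^{1-2\gamma}h^2O\le O(\log p)/32$. The $\chi^2$ divergence of the averaged $n$-sample alternative from the null thus satisfies
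\[
1+\chi^2\le\E\,p^{O/32}\le\exp\big(4k^2p^{-31/32}\big)\le2,
\]
because $k\le p^{1/3}$ and $p\ge480$. The total variation distance is then at most $1/2$. Hence every test errs with probability at least $1/4$ under the null or under some alternative. Applying this to the test that thresholds the estimated $(1,1)$ entry completes the proof. \qed

\end{document}
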